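# Empirical Bayesian regularization with a stray source: a geometric ceiling on the retained modes

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical Bayesian choice of the Tikhonov parameter assumes that all sound comes from a prescribed source surface. This paper determines what it selects when one monopole lies between that surface and the array. In three geometries, at fixed frequency and as the array becomes dense, the fraction of modes retained from noise-free data tends to a number θ that depends only on geometry. For a square grid of large aperture facing an infinite plane, θ is the distance from monopole to array divided by the stand-off distance. For stably sampled concentric spheres, it is the same ratio in logarithmic radius. In two dimensions, for smooth contours of any shape with microphones at equal flux, it is the probability that Brownian motion from the monopole reaches the source contour before the array contour. Noise can only lower the fraction, and θ can still be read from two signal-to-noise ratios. This is proved for all bounded noise levels in two dimensions, and for exponentially small noise in three. Generalized cross-validation has no such ceiling.

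**Keywords:** inverse problems, Bayesian regularization, modeling errors, acoustical holography, harmonic measure.

## 1. Introduction

Acoustical holography reconstructs a field on a surface Γ that is supposed to have all the sources on or behind it. Pereira, Antoni and Leclère [1], following [2], regularize this problem by minimizing a one-dimensional Bayesian cost function. Their noise term also stands for modeling errors, and they suggest detecting such errors from the estimated noise energy. A natural modeling error is a *stray source* in front of Γ, for instance a protruding part of a machine. What does the criterion make of it?

Two lines of work come close to this question. In statistics, the criterion is generalized maximum likelihood [3], or evidence maximization [4]. Its behavior under a wrong smoothness assumption is studied for splines in [3, 5]. For noise-free data and Sobolev kernels, the likelihood estimate of the prior scale is known to grow polynomially when the data are too rough [6, 7]. Model discrepancy is also known to be able to inflate the fitted noise variance [8]. These results do not locate the regularization parameter when the singular values decay exponentially.

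In wave propagation, a singularity on the wrong side of Γ makes equivalent sources blow up. The linear sampling method rests on a related phenomenon [9]. Barnett and Betcke [10] prove the exponential rate of blow-up for the Helmholtz equation in a disc, and state conjectures for other shapes. For holomorphic functions, the exponents of stable continuation are classical; see [11]. These works do not consider a parameter selected by likelihood.

This paper shows that the criterion measures the position of the stray source. To the author's knowledge, the following results are new. All are dense-array limits at fixed frequency, with a white prior on the parietal pressure.

- Under two spectral conditions, the retained fraction of modes has an explicit limit, capped by a continuation exponent θ (Proposition 1).
- For arbitrary smooth contours in two dimensions, with microphones at equal flux, θ is a harmonic measure. The number of retained modes is found for every bounded noise level, and the medium may be inhomogeneous (Proposition 2).
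- In three dimensions, with zero or exponentially small noise, θ is a ratio of distances for large planar grids and of logarithmic radii for stably sampled spheres (Propositions 3 and 4).

Section 2 sets the notation and Section 3 states the results. Section 4 interprets them in terms of energy, and Section 5 compares the criterion with generalized cross-validation (GCV). The proofs are in the appendices.

## 2. The Bayesian criterion and the stray source

### 2.1. The criterion

Let $\mathbf H:L^2(\Gamma)\to\mathbb C^M$ map a parietal pressure $q$ to the pressures at $M$ microphones. Let $s_1^2\ge\dots\ge s_M^2$ be the eigenvalues of $\mathbf C=\mathbf H\mathbf H^H$, with unit eigenvectors $\mathbf u_k$. Brackets $\langle\cdot\rangle$ denote the average over $N$ snapshots $\mathbf p_j$. Put

$$Q(\eta^2)=\langle\mathbf p^H(\mathbf C+\eta^2\mathbf I)^{-1}\mathbf p\rangle .\tag{1}$$

With white source and noise priors, the two cost functions of [1, Eqs. (26), (28)] are, up to constants,

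$$J_{\rm Joint}=\ln\det(\mathbf C+\eta^2\mathbf I)+M\ln Q,\qquad J_{\rm MAP}=J_{\rm Joint}-\tfrac2N\ln Q .\tag{2}$$

Throughout, $\hat\eta^2$ is any global minimizer on $[0,\infty]$ of either function. The estimated source and noise energies are $\hat\alpha^2=Q(\hat\eta^2)/M$ and $\hat\beta^2=\hat\eta^2\hat\alpha^2$. The number of retained modes is the sum of the filter factors,

$$\mathrm{df}(\eta^2)=\sum_{k=1}^M\frac{s_k^2}{s_k^2+\eta^2}.\tag{3}$$

Two signal-to-noise ratios can be computed from the output, both including the array gain $M$:

$$S_{\rm obs}=\frac{\langle\|\mathbf p\|^2\rangle}{\hat\beta^2},\qquad S_{\rm mod}=\frac{\sum_k s_k^2}{\hat\eta^2}.\tag{4}$$

The second is $M$ times the estimate of [1, Eq. (32)].

### 2.2. The data

The snapshots are

$$\mathbf p_j=a_j\mathbf g+\mathbf w_j+\mathbf n_j,\qquad j=1,\dots,N.\tag{5}$$

Here $\mathbf g$ samples the field of a monopole of fixed nonzero strength at a fixed point $\mathbf r_0$. The amplitudes $a_j$ are deterministic, with $\langle|a|^2\rangle=1$.

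The term $\mathbf w_j$ comes from legitimate sources. It is only assumed that $\mathbb E\langle\mathbf w\mathbf w^H\rangle\preceq\alpha^2\mathbf C$ for a fixed $\alpha$. This covers $\mathbf w=0$, fields $\mathbf Hq_j$ with $\|q_j\|\le\alpha$, and fields drawn from the prior.

The noise vectors are independent $\mathcal N_C(0,\beta^2\mathbf I)$, independent of $\mathbf w$, with $0\le\beta\le1$. Both $N$ and $\beta$ may depend on $M$.

The monopole enters through $Q_g(\eta^2)=\mathbf g^H(\mathbf C+\eta^2\mathbf I)^{-1}\mathbf g$, which has the standard variational forms

$$Q_g=\min_q\left\{\|q\|^2+\frac{\|\mathbf g-\mathbf Hq\|^2}{\eta^2}\right\}=\max_{\mathbf f\ne0}\frac{|\mathbf f^H\mathbf g|^2}{\mathbf f^H(\mathbf C+\eta^2\mathbf I)\mathbf f}.\tag{6}$$

## 3. What the criterion retains

### 3.1. A general law

Let $M\to\infty$, and let $\ell=\ell_M$ satisfy $\ln M=o(\ell)$. Write $x\doteq y$ when $\ln(x/y)=o(\ell)$. Limits of random quantities are in probability. Consider two conditions.

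- **(S)** $s_1^2\doteq1$, $s_M^2\doteq e^{-\ell}$, and $M^{-1}\#\{k:s_k^2\ge e^{-\tau\ell}\}\to F(\tau)$ for $0<\tau<1$. The function $F$ is continuous and strictly increasing on $[0,1]$, with $F(0)=0$ and $F(1)=1$. It is extended by 1 beyond $\tau=1$.
- **(D)** For some $\theta\in(0,1)$, $Q_g(e^{-\tau\ell})\doteq e^{(1-\theta)\tau\ell}$ for each $0<\tau<1$.

**Proposition 1.** *Assume (S), (D) and $\ell^{-1}\ln\beta^{-2}\to b\in(0,\infty]$, which includes $\beta=0$. Let $\tau_*=\min\{F^{-1}(\theta),\,b/\theta\}$. Then $\hat\eta^2\doteq e^{-\tau_*\ell}$, $\hat\beta^2\doteq e^{-\theta\tau_*\ell}$, and*

$$\frac{\mathrm{df}(\hat\eta^2)}{M}\to\min\{\theta,\,F(b/\theta)\},\qquad\frac{\ln S_{\rm obs}}{\ln S_{\rm mod}}\to\theta .\tag{7}$$

PROOF. See Appendix A.

For noise-free data the retained fraction is therefore θ, whatever the spectral distribution $F$. It remains to verify (S) and (D) for actual arrays and to identify θ.

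### 3.2. Arbitrary contours in two dimensions

Let Γ and Σ be $C^\infty$ Jordan curves, with Γ strictly inside Σ, and let Ω be the ring between them. The wavenumber $\kappa(\mathbf r)>0$ is smooth, and constant outside a compact subset of Ω. The operator $\mathbf H$ samples the radiating solution $u_q$ of $\Delta u+\kappa^2u=0$ with $u=q$ on Γ. The vector $\mathbf g$ samples any radiating solution $G$ that has a monopole at $\mathbf r_0\in\Omega$ and is smooth up to Γ. Scattering by the body is thus allowed.

Map Ω conformally onto a cylinder with coordinates $(t,\phi)\in(0,L)\times\mathbb R/2\pi\mathbb Z$, so that Γ is $t=0$ and Σ is $t=L$. The function $1-t/L$ is the harmonic measure of Γ. It is the probability that Brownian motion reaches Γ before Σ.

Place $M=2n+1$ microphones on Σ, equally spaced in $\phi$. They cut Σ into arcs that carry equal fluxes of this harmonic function. For concentric circles this is the uniform array.

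**Proposition 2.** *Let θ be the harmonic measure of Γ at $\mathbf r_0$. Then (S) and (D) hold with $\ell=ML$ and $F(\tau)=\tau$. Moreover, for every sequence of noise levels $\beta\in[0,1]$,*

$$\mathrm{df}(\hat\eta^2)=(1+o(1))\min\left\{\theta M,\ \frac{\ln(M/\beta^2)}{\theta L}\right\},\qquad\frac{\ln S_{\rm obs}}{\ln S_{\rm mod}}\to\theta .\tag{8}$$

*For fixed $\beta>0$, one has $\hat\eta^2=M^{1-1/\theta+o(1)}$.*

PROOF. See Appendices B and C.

### 3.3. Planar and spherical arrays in three dimensions

Here κ is a positive constant and the monopole radiates in free field.

First let Γ be an infinite plane, as in statistically optimized holography [12]. The microphones form a parallel square grid $\delta\nu$, $\nu\in\{-n,\dots,n\}^2$, at a fixed distance $z_h$ from Γ. The monopole lies between the two planes, at distance $d$ from the array plane.

**Proposition 3.** *Let $\delta\to0$, $n\delta\to\infty$ and $\delta\ln n\to0$. Then (S) and (D) hold with*

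$$\theta=d/z_h,\qquad \ell=2\sqrt2\,\pi z_h/\delta,$$

*and $F(\tau)$ is the fraction of the square $[-\pi,\pi]^2$ lying within distance $\sqrt2\,\pi\tau$ of its center.*

PROOF. See Appendix D.

The first two assumptions say that the spacing is small and the aperture large compared with $z_h$. The aperture may grow arbitrarily slowly.

Next let Γ be the sphere of radius $r_\Gamma$. Put $M=(n+1)^2$ microphones on the concentric sphere of radius $r_\Sigma$, with $r_\Gamma<|\mathbf r_0|<r_\Sigma$. Let $\mathbf Y$ be the square matrix of orthonormal spherical harmonics of degree at most $n$, evaluated in the microphone directions.

**Proposition 4.** *If $\|\mathbf Y^{-1}\|\le M^{O(1)}$, then (S) and (D) hold with*

$$\theta=\frac{\ln(r_\Sigma/|\mathbf r_0|)}{\ln(r_\Sigma/r_\Gamma)},\qquad\ell=2n\ln(r_\Sigma/r_\Gamma),\qquad F(\tau)=\tau^2 .$$

PROOF. See Appendix E.

The hypothesis holds for the layouts that maximize $|\det\mathbf Y|$ [13]. Their Lagrange functions are bounded by 1, so $\|\mathbf Y^{-1}\|\le\sqrt{4\pi M}$.

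### 3.4. Discussion

1. *A ceiling.* Once $b>\theta F^{-1}(\theta)$, quieter measurements no longer change the limit. The criterion keeps the fraction θ and reports a noise energy exponentially larger than the true one.

2. *One monopole suffices.* For a field drawn from the prior and no stray source, the limiting fraction is $F(b)$, which is 1 for noise-free data (Appendix A). Adding a stray monopole, however weak, changes this value from 1 to θ. Strength and frequency affect only how large the array must be.

3. *Several monopoles.* Since $Q_g^{1/2}$ is a norm, (D) also holds for finitely many stray monopoles with their smallest θ, provided only one of them attains it.

4. *A range estimate.* The second limit in (7) does not involve $b$. In the planar case, $z_h\ln S_{\rm obs}/\ln S_{\rm mod}$ is a consistent estimate of $d$. It requires no search over source positions.

5. *Restrictions.* The results are asymptotic, and no numerical tests are reported. Irregular layouts, finite source patches and fixed noise levels in three dimensions are not covered. The spherical θ is not the three-dimensional harmonic measure, so Proposition 2 does not extend verbatim to space.

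## 4. Physical interpretation in terms of energy

Let $\hat q$ be the Tikhonov solution and $\mathcal R=\langle\|\mathbf p-\mathbf H\hat q\|^2\rangle$ its residual. The minimum of the Tikhonov functional is

$$E=\eta^2Q=\mathcal R+\eta^2\langle\|\hat q\|^2\rangle .$$

At a stationary point of $J_{\rm Joint}$,

$$\frac{\mathrm{df}}{M}=\frac{d\ln E}{d\ln\eta^2}=\frac{\eta^2\langle\|\hat q\|^2\rangle}{E},\tag{9}$$

which is a form of MacKay's re-estimation equations [4]. The criterion thus equates the retained fraction of modes with the penalty's share of $E$.

Imitating a stray monopole to accuracy $\eta^{\theta}$ requires a source of size about $\eta^{\theta-1}$ on Γ. Hence $E$ behaves like $\eta^{2\theta}$, and the share is θ. This explains the law but does not prove it, since logarithmic asymptotics cannot be differentiated.

The energy balance of [1, Sec. 4] then fails by a definite amount. Under Proposition 1, the fitted model overpredicts the measured energy by the factor

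$$\frac{\hat\alpha^2\sum_ks_k^2}{\langle\|\mathbf p\|^2\rangle}=\frac{S_{\rm mod}}{S_{\rm obs}}\doteq e^{(1-\theta)\tau_*\ell}.$$

For a monopole midway between the planes, $S_{\rm mod}$ in decibels is asymptotically twice $S_{\rm obs}$.

## 5. Comparison with generalized cross-validation

GCV [14] minimizes $J_{\rm GCV}=\mathcal R/(M-\mathrm{df})^2$.

**Proposition 5.** *Under the assumptions of Proposition 1, a global minimizer of $J_{\rm GCV}$ retains a fraction at least $F(b/\theta)-o(1)$ of the modes, and its residual is at most $e^{-\ell\min\{\theta,b\}+o(\ell)}$. The Bayesian residual is $\mathcal R\doteq e^{-\theta\tau_*\ell}$.*

PROOF. See Appendix F.

On noise-free data, GCV therefore keeps almost all the modes. Whenever $b>\theta F^{-1}(\theta)$, the Bayesian fit lies exponentially farther from the noise-free microphone pressures than either the GCV fit or the raw data. This comparison concerns the fitted pressures only, since no source field on Γ radiates the stray field.

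## 6. Conclusion

In the three geometries studied, a source in front of the source surface caps the fraction of modes that the Bayesian criterion retains. The cap is a ratio of distances, a ratio of logarithmic radii, or a harmonic measure. The same number can be read from quantities that the algorithm already returns, so the modeling error reveals how far forward the stray source lies.

## Appendix A. Proof of Proposition 1

Random inequalities in the appendices hold with probability tending to one. Write $\eta^2=e^{-\tau\ell}$.

*Step 1.* We show that, uniformly on $0\le\tau\le1$,

$$\ell^{-1}\ln Q\to\tau-\min\{\theta\tau,b\}.\tag{A.1}$$

The left side is 1-Lipschitz in τ, so it suffices to fix $\tau\in(0,1)$. The right side of (1) defines a squared norm $\|\cdot\|_\eta^2$ on sequences of snapshots, and

$$\|a\mathbf g\|_\eta^2=Q_g,\qquad\mathbb E\|\mathbf w\|_\eta^2\le\alpha^2M,\qquad\mathbb E\|\mathbf n\|_\eta^2\le M\beta^2/\eta^2 .$$

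By (D), Markov's inequality and the triangle inequality, (A.1) holds when $\theta\tau<b$, and its upper bound holds always.

Given $\mathbf w$, the variable $\langle|\mathbf u_M^H\mathbf p|^2\rangle$ is a scaled noncentral chi-square, so it stochastically dominates $\beta^2\chi^2_{2N}/(2N)$. Chernoff's bound gives, for $M\ge3$ and every $N$,

$$\mathbb P\big(\langle|\mathbf u_M^H\mathbf p|^2\rangle<\beta^2/M\big)\le e/M.\tag{A.2}$$

Thus $Q\ge\beta^2/[M(s_M^2+\eta^2)]$. This is the missing lower bound when $\theta\tau\ge b$.

*Step 2.* Put $s_k^2=e^{-\tau_k\ell}$. Then $\ln(s_k^2+\eta^2)=-\ell\min\{\tau_k,\tau\}+O(1)$. By (S) and (A.1), uniformly on $[0,1]$,

$$\frac{J_{\rm Joint}}{M\ell}\to\Psi(\tau)=\int_0^\tau F-\min\{\theta\tau,b\}.$$

The function Ψ is strictly convex. Its minimum is at $\tau_*\in(0,1)$.

*Step 3.* For $\eta^2\ge1$, the matrix $\mathbf C+\eta^2\mathbf I$ lies between $\eta^2\mathbf I$ and $(1+s_1^2)\eta^2\mathbf I$. For $\eta^2\le e^{-\ell}$, it lies between $\mathbf C$ and $(1+e^{-\ell}/s_M^2)\mathbf C$. Multiplying this matrix by a scalar leaves $J_{\rm Joint}$ unchanged. Hence $J_{\rm Joint}$ varies by $o(M\ell)$ on each of these two ranges, and every global minimizer has $\hat\tau\to\tau_*$.

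The extra term in $J_{\rm MAP}$ is $O(\ell)$ for $\eta^2\le1$ and increases with $\eta^2$. The same conclusion therefore holds for $J_{\rm MAP}$.

*Step 4.* For any $\varepsilon>0$, $\mathrm{df}/M$ lies between $F(\tau-\varepsilon)-o(1)$ and $F(\tau+\varepsilon)+o(1)$. This gives the first limit in (7). Since $\theta\tau_*\le b$, (A.1) gives $\hat\beta^2\doteq e^{-\theta\tau_*\ell}$. Finally $\sum_k s_k^2\doteq1$ and $\langle\|\mathbf p\|^2\rangle\doteq Q(1)\doteq1$, which gives the second limit. ∎

If $\mathbf g=0$ and the $\mathbf w_j$ are independent $\mathcal N_C(0,\alpha^2\mathbf C)$ with $\alpha>0$, the bound $Q\ge\langle|\mathbf u_1^H\mathbf p|^2\rangle/(s_1^2+\eta^2)$ replaces (D). Then (A.1) holds with $\theta=1$. The minimum of Ψ is at $\min\{1,b\}$, and the retained fraction tends to $F(b)$.

## Appendix B. Conditions (S) and (D) in two dimensions

Constants implicit in $\lesssim$ and $\asymp$ depend only on the geometry, κ and $G$.

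The conformal map is a smooth diffeomorphism up to the boundary [15]. Let $(t_0,\phi_0)$ be the image of $\mathbf r_0$, so that $1-\theta=t_0/L$. In cylinder coordinates, $v=u_q$ and $v=G-u_q$ satisfy

$$-\Delta v=Vv+2\pi\zeta\,\delta_{(t_0,\phi_0)},\qquad(\partial_t+|\partial_\phi|)v=Rv\quad\text{at }t=L.\tag{B.1}$$

Here $V$ is bounded. The constant ζ is zero in the first case, and fixed and nonzero in the second.

The operator $R$ is bounded on $L^2$. Indeed, the exterior Dirichlet-to-Neumann map of a smooth curve is a classical pseudodifferential operator of order one, with principal symbol $-|\xi|$ in arclength [16]. In the coordinates $(t,\phi)$ it therefore differs from $-|\partial_\phi|$ by an operator of order zero.

Write $v(t)=v(t,\cdot)$, with Fourier coefficients $v_l(t)$ and norm $\|\cdot\|$ in $L^2(d\phi/2\pi)$. Let $P_m$ be the projection on $|l|\le m$, and $P_m^\perp=I-P_m$. Put $\epsilon_m=\sqrt{\ln m}/m$ and

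$$B_m=\|P_mv(L)\|,\qquad Y_m=e^{-mL}\|P_m^\perp v(0)\|+\epsilon_m|\zeta|e^{-m(L-t_0)}.$$

**Lemma 1.** *There is $m_0$ such that, for all $m\ge m_0$ and all $q$,*

$$\|P_m^\perp v(L)\|_\infty\lesssim m^{-1/2}B_m+Y_m,\tag{B.2}$$

$$e^{-mL}\|v(0)\|\lesssim B_m+Y_m,\tag{B.3}$$

$$|\zeta|e^{-m(L-t_0)}\lesssim m\big(B_m+e^{-mL}\|v(0)\|\big).\tag{B.4}$$

PROOF. By density we may take $q$ smooth. We use an exponential weight whose rate $\mu=m+\frac12$ lies in a spectral gap, a device familiar from Carleman estimates [17].

Put $r=Rv(L)$. Solving (B.1) mode by mode gives

$$v_l(t)=v_l^0(t)+\int_0^LK_l(t,s)(Vv)_l(s)\,ds+K_l(t,L)r_l+K_l(t,t_0)\zeta e^{-il\phi_0},\tag{B.5}$$

where

$$\begin{aligned}|l|>m:&\quad v_l^0=e^{-|l|t}v_l(0),&&K_l=\frac{e^{-|l||t-s|}-e^{-|l|(t+s)}}{2|l|};\\ |l|\le m:&\quad v_l^0=e^{|l|(L-t)}v_l(L),&&K_l=-\frac{\sinh(|l|(s-t))}{|l|}\,\mathbf 1_{s>t}.\end{aligned}$$

For $l=0$ the last quotient means $s-t$.

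We have $e^{\mu(t-s)}|K_l(t,s)|\le\chi_l(t-s)$. Here $\chi_l(x)=e^{\mu x-|lx|}/(2|l|)$ for $|l|>m$, and $\chi_l(x)=e^{\mu x}\sinh|lx|\,\mathbf 1_{x<0}/|l|$ otherwise. Direct integration gives

$$\|\chi_l\|_{L^2(\mathbb R)}^2=\frac1{4\max\{|l|,\mu\}\,|l^2-\mu^2|}.$$

Hence $\|\chi_l\|\lesssim1/m$ and $\sum_l\|\chi_l\|^2\lesssim\epsilon_m^2$.

Define

$$X^2=\int_0^Le^{2\mu(t-L)}\|v(t)\|^2dt,\qquad Z=\sum_{|l|>m}|v_l(L)| .$$

Both are finite, and $\|r\|\lesssim B_m+Z$. Apply Cauchy–Schwarz in $s$ and then in $l$. For each $t$, the integral terms of (B.5), multiplied by $e^{\mu(t-L)}$, have $\ell^1$ norm $\lesssim\epsilon_mX$.

Bounding the other three terms by the same kernel estimates yields

$$X\lesssim B_m+Y_m+\epsilon_mX+\|r\|/m .$$

At $t=L$ and for $|l|>m$, use $|K_l(L,s)|\le e^{-|l|(L-s)}/(2|l|)$ to obtain

$$Z\lesssim Y_m+\epsilon_mX+m^{-1/2}\|r\| .$$

For large $m$ the terms in $X$ and $Z$ on the right are absorbed. Thus

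$$X+Z+\|r\|\lesssim B_m+Y_m.$$

Reinserting this in the bound for $Z$ proves (B.2).

Now take $t=0$ and $|l|\le m$ in (B.5). Since $\sum_{|l|\le m}\sinh(|l|t_0)/|l|\lesssim e^{mt_0}/m$, we get

$$e^{-mL}\|P_mv(0)\|\lesssim B_m+\epsilon_mX+\|r\|+Y_m .$$

This proves (B.3).

Finally, the single equation $l=m$, $t=0$ gives

$$|\zeta|\frac{\sinh(mt_0)}m\lesssim\|v(0)\|+e^{mL}B_m+\frac{e^{mL}}m(X+\|r\|).$$

Multiply by $me^{-mL}$ and use $X+\|r\|\lesssim B_m+Y_m$. The term of $Y_m$ containing ζ carries the factor $\epsilon_m\to0$ and is absorbed. This proves (B.4). ∎

*Sampling.* Let $\|\cdot\|_M$ be the root mean square over the microphones. It equals $\|\cdot\|$ on trigonometric polynomials of degree at most $n$. After enlarging $m_0$, (B.2) gives

$$B_m\lesssim\|v(L)\|_M+Y_m,\qquad m_0\le m\le n.\tag{B.6}$$

*Singular values.* Take $\zeta=0$. If $q$ is a trigonometric polynomial of degree at most $m\le n$, then $Y_m=0$. By (B.3) and (B.6), $\|\mathbf Hq\|\gtrsim\sqrt Me^{-mL}\|q\|$ on this space of dimension $2m+1$.

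The condition $B_m=0$ has codimension at most $2m+1$. Under it, (B.2) gives $\|\mathbf Hq\|\lesssim\sqrt Me^{-mL}\|q\|$. Also $s_1\lesssim\sqrt M$. The min–max principle yields

$$s_k^2\asymp Me^{-kL},\qquad1\le k\le M.\tag{B.7}$$

This proves (S).

*The monopole.* Take $\eta^2=Me^{-2mL}$ and $v=G-u_q$. By (6), $Q_g$ is the minimum of $\|q\|^2+e^{2mL}\|v(L)\|_M^2$.

By (B.3) with $\zeta=0$, the map $q\mapsto P_mu_q(L)$ is injective on trigonometric polynomials of degree at most $m$, hence bijective. Choose such a $q$ with $P_mv(L)=0$. Then $P_m^\perp v(0)=P_m^\perp G(0)$, so $Y_m\lesssim e^{-m(L-t_0)}$. Now (B.2) and (B.3) give $Q_g\lesssim e^{2mt_0}$.

Conversely, for any $q$ and $m_0\le m\le n$, (B.6) at level $n$ gives

$$B_m\le B_n\lesssim\|v(L)\|_M+e^{-nL}\|v(0)\|+e^{-n(L-t_0)}.$$

Insert this in (B.4). If $n-m$ exceeds a large constant times $\ln M$, the last term is absorbed, and

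$$e^{mt_0}\lesssim m\big(e^{mL}\|v(L)\|_M+\|q\|+1\big).$$

Thus $Q_g\gtrsim m^{-2}e^{2mt_0}$ for large $m$ in this range. By monotonicity there are constants $x_0,c_0$ such that

$$x^{-2}e^{(1-\theta)x}\lesssim Q_g(Me^{-x})\lesssim e^{(1-\theta)x},\qquad x_0\le x\le ML-c_0\ln M.\tag{B.8}$$

This proves (D). ∎

## Appendix C. All noise levels in two dimensions

Let $\Lambda=\ln(M/\beta^2)\ge\ln M$. Passing to subsequences, we may assume $\Lambda/(ML)\to b\in[0,\infty]$. For $b>0$, (8) is Proposition 1. Assume therefore that $\Lambda=o(M)$.

Write $\eta^2=Me^{-x}$, $x_*=\Lambda/\theta$, and $\sigma^2=\langle\|\mathbf n\|^2\rangle=(1+o(1))M\beta^2$. Up to a constant, $J_{\rm Joint}$ equals

$$\tilde J(x)=D(x)+M\ln\frac{E(x)}{\sigma^2},\qquad D=\sum_k\ln(1+s_k^2/\eta^2)\ge0 .$$

The function $E=\eta^2Q$ decreases with $x$. By (B.7), for $1\le x\le ML$,

$$\mathrm{df}=x/L+O(1),\qquad D=x^2/(2L)+O(x).$$

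Put $\mathbf W=\eta^2(\mathbf C+\eta^2\mathbf I)^{-1}$, $\mathbf y_j=a_j\mathbf g+\mathbf w_j$ and $E_0=\langle\mathbf y^H\mathbf W\mathbf y\rangle$. Then

$$E=\sigma^2+E_0+2\,\mathrm{Re}\langle\mathbf y^H\mathbf W\mathbf n\rangle-\langle\mathbf n^H(\mathbf I-\mathbf W)\mathbf n\rangle.\tag{C.1}$$

Given $\mathbf y$, the variable $\langle\mathbf y^H\mathbf W\mathbf n\rangle$ is centered, with variance at most $\beta^2E_0$. The last bracket is nonnegative, with mean $\beta^2\mathrm{df}$. Also $\mathbb E\langle\mathbf w^H\mathbf W\mathbf w\rangle\le\alpha^2\eta^2\mathrm{df}$. With (B.8), this shows that at $x=cx_*$, for fixed $c>0$,

$$E_0=\beta^2e^{(1-c)\Lambda+o(\Lambda)},\qquad E=\sigma^2+E_0+O_P\big(\beta\sqrt{E_0}+\beta^2\Lambda\big).\tag{C.2}$$

Fix $\varepsilon\in(0,1)$ and let $x_1=(1+\varepsilon)x_*$. By (C.2),

$$\tilde J(x_1)\le(1+o(1))\,x_1^2/(2L).$$

*Too much regularization.* For $x\le(1-\varepsilon)x_*$, monotonicity and (C.2) give

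$$\tilde J\ge M\ln\big(1+e^{\varepsilon\Lambda/2}/(2M)\big).$$

This exceeds $K\Lambda^2$ for every fixed $K$. Indeed, $M(e^{K\Lambda^2/M}-1)\le K\Lambda^2e^{K\Lambda^2/M}=e^{o(\Lambda)}$. No minimizer lies in this range.

*Too little regularization.* We claim that

$$M\ln(E/\sigma^2)\ge-o(x^2)\quad\text{uniformly on }x_*\le x\le ML.\tag{C.3}$$

Completing the square in (C.1) gives $E\ge\sigma^2-\beta^2T(x)$, with $T\ge0$ and $\mathbb ET\le\mathrm{df}+1=O(x)$. By Markov's inequality, $T(x)\le x^{3/2}$ simultaneously at all points $x=2^ix_*$, $i\ge0$, except with probability $O(\Lambda^{-1/2})$. By monotonicity, the left side of (C.3) is then at least $-O(x^{3/2})$ for $x\le M^{3/5}$.

For $M^{3/5}\le x\le ML$, (A.2) and (B.7) give $E\gtrsim\beta^2/M$. The left side of (C.3) is then at least $-3M\ln M=-o(x^2)$. This proves the claim.

It follows that $\tilde J(x)\ge(1-o(1))x^2/(2L)>\tilde J(x_1)$ on $[(1+2\varepsilon)x_*,ML]$. Beyond $ML$, $\tilde J$ varies by $O(M)$, as in Step 3 of Appendix A, and so remains of order at least $M^2$.

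The extra term in $J_{\rm MAP}$ does not alter these comparisons. For $x\le x_1$ it is at least its value at $x_1$. For $x>x_1$ it falls below that value by at most $2\min\{x,ML\}+O(1)$.

Thus $\hat x/x_*\to1$. This gives the first formula in (8), the stated behavior of $\hat\eta^2$, and $\ln S_{\rm mod}\sim\Lambda/\theta$.

By monotonicity, (C.2) and (C.3), $E(\hat x)=M\beta^2e^{o(\Lambda)}$. Moreover $\langle\|\mathbf p\|^2\rangle=O_P(M)$, while $\langle\|\mathbf p\|^2\rangle\ge E(\varepsilon x_*)\ge Me^{-2\varepsilon\Lambda}$ for every $\varepsilon\in(0,1)$. Hence $S_{\rm obs}=M\langle\|\mathbf p\|^2\rangle/E(\hat x)$ satisfies $\ln S_{\rm obs}\sim\Lambda$. ∎

## Appendix D. Proof of Proposition 3

The assumptions give $\ln M=o(\ell)$ and $\ell=o(n)$. Let $\gamma(\xi)=\sqrt{|\xi|^2-\kappa^2}$, taken positive imaginary for $|\xi|<\kappa$. Then $|\xi|-\kappa\le\mathrm{Re}\,\gamma\le|\xi|$.

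Let $x_0$ be the lateral position of the monopole, and let $\tilde q$ be the Fourier transform of $q$. Up to the constant strength of the monopole, the plane-wave expansions are

$$(\mathbf Hq)_\nu=\int\tilde q(\xi)e^{-z_h\gamma}e^{i\delta\xi\cdot\nu}\frac{d\xi}{4\pi^2},\qquad g_\nu=\int\frac{e^{-d\gamma}}{2\gamma}e^{i\xi\cdot(\delta\nu-x_0)}\frac{d\xi}{4\pi^2}.$$

Both integrals converge absolutely.

For $\mathbf f\in\mathbb C^M$, put $\tilde f(\omega)=\sum_\nu f_\nu e^{-i\omega\cdot\nu}$. Fold the integral for $\mathbf f^H\mathbf C\mathbf f$ onto $\mathcal B=[-\pi,\pi]^2$. Each $\omega\in\mathcal B$ is the shortest of its aliases, so

$$\mathbf f^H\mathbf C\mathbf f\asymp\delta^{-2}\int_{\mathcal B}e^{-\ell\rho(\omega)}|\tilde f(\omega)|^2d\omega,\qquad\rho(\omega)=\frac{|\omega|}{\sqrt2\,\pi}\in[0,1].\tag{D.1}$$

*Condition (S).* We need a Szegő-type count [18] with exponentially small leakage. View $\mathcal B$ as a torus, with normalized area $|\cdot|$.

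**Lemma 2.** *Let $U\subset\mathcal B$ be open and $\varepsilon>0$. There is $c>0$ such that, for large $n$, some subspace of dimension at least $(|U|-\varepsilon)M$ satisfies $|\tilde f|\le e^{-cn}\|\mathbf f\|$ outside $U$.*

PROOF. Choose a finite union $U'\subset U$ of closed squares with $|U'|>|U|-\varepsilon/2$. Let $r>0$ be its sup-norm distance from the complement of $U$.

Take $m=\lfloor\varepsilon'n\rfloor$ with $\varepsilon'$ small. Let ψ be the convolution of $\mathbf 1_{[-n+m,n-m]}$ with the centered binomial weights whose transform is $\cos^{2m}(\omega/2)$. Then ψ is supported in $[-n,n]$ and equals 1 at the $n'=2n-4m+1$ central points. Also $|\tilde\psi(\omega)|\le(2n+1)\cos^{2m}(\omega/2)$.

Consider the vectors

$$f_\nu=\psi_{\nu_1}\psi_{\nu_2}\sum_{\omega'}c_{\omega'}e^{i\omega'\cdot\nu},\qquad\omega'\in U'\cap(2\pi/n')\mathbb Z^2 .$$

Orthogonality on the central square gives $\|\mathbf f\|^2\ge n'^2\sum|c_{\omega'}|^2\ge(\sum|c_{\omega'}|)^2$. These vectors therefore form a space of dimension $(|U'|+o(1))n'^2$. Outside $U$, they satisfy $|\tilde f|\le M\cos^{2m}(r/2)\|\mathbf f\|$. ∎

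Apply Lemma 2 to $U=\{\rho<\tau\}$ and to $U=\{\rho>\tau\}$, and recall that $\ell=o(n)$. By (D.1) and the min–max principle, at least $(F(\tau)-\varepsilon)M$ eigenvalues exceed $e^{-\tau\ell-o(\ell)}$. Likewise, at least $(1-F(\tau)-\varepsilon)M$ lie below $e^{-\tau\ell+o(\ell)}$. By (D.1), all lie in $[e^{-\ell-o(\ell)},e^{o(\ell)}]$. This proves (S).

*Upper bound in (D).* Let $\eta^2=e^{-\tau\ell}$ and $K=\tau\ell/(2z_h)$. Take

$$\tilde q=\frac{e^{(z_h-d)\gamma-i\xi\cdot x_0}}{2\gamma}\quad\text{on }\big\{|\xi|\le K,\ \big||\xi|-\kappa\big|\ge e^{-2\ell}\big\},$$

and zero elsewhere. Then $\|q\|^2\lesssim\ell e^{2(z_h-d)K}=\ell e^{(1-\theta)\tau\ell}$. The error at each microphone is $O(e^{-dK}+e^{-\ell})=O(e^{-\theta\tau\ell/2})$. The first form of (6) gives the upper bound.

*Lower bound in (D).* Choose $\omega_0$ inside $\mathcal B$ with $\rho(\omega_0)=\tau$. Let $\delta\nu_0$ be a node nearest to $x_0$, so that $|\nu_0|=o(n)$. With $m=\lfloor n/2\rfloor$, define $\mathbf f$ by

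$$\tilde f(\omega)=e^{-i\omega\cdot\nu_0}\Pi(\omega-\omega_0),\qquad\Pi(\omega)=\cos^{2m}(\omega_1/2)\cos^{2m}(\omega_2/2).$$

This vector is supported on the array, and $\|\mathbf f\|\le1$. We have

$$\mathbf f^H\mathbf g=\int\frac{e^{-d\gamma}}{2\gamma}\,e^{i\xi\cdot(\delta\nu_0-x_0)}\,\Pi(\delta\xi-\omega_0)\frac{d\xi}{4\pi^2}.$$

Fix $0<r<\min\{1,|\omega_0|\}$ so small that every other alias of $\omega_0$ has length at least $|\omega_0|+3r$. Split the integral into three parts.

- On the disc $|\delta\xi-\omega_0|\le r$, γ is positive and the phase stays within $r/\sqrt2$ of a constant. This part has modulus at least $e^{-d(|\omega_0|+r)/\delta-o(\ell)}$.
- The translates of this disc by nonzero periods contribute $O(e^{-d(|\omega_0|+2r)/\delta})$.
- Elsewhere $\Pi\le e^{-cn}$, so the rest contributes $O(e^{-cn})$.

The first part dominates. By (D.1), $\mathbf f^H(\mathbf C+\eta^2\mathbf I)\mathbf f\le e^{-2z_h(|\omega_0|-r)/\delta+o(\ell)}$. Since $2z_h|\omega_0|/\delta=\tau\ell$, the second form of (6) gives

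$$\ell^{-1}\ln Q_g\ge(1-\theta)\tau-O(r)-o(1).$$

Letting $r\to0$ proves (D). ∎

## Appendix E. Proof of Proposition 4

Let $\mathbf Y_l$ be the $M\times(2l+1)$ matrix of harmonics of degree $l$ in the microphone directions. The addition theorem gives $\|\mathbf Y_l\|^2\le M(2l+1)/(4\pi)$. Separation of variables gives

$$\mathbf C=\sum_{l\ge0}\lambda_l\mathbf Y_l\mathbf Y_l^H,\qquad\lambda_l=r_\Gamma^{-2}\left|\frac{h_l(\kappa r_\Sigma)}{h_l(\kappa r_\Gamma)}\right|^2\asymp e^{-\ell l/n}.$$

Here we used that the spherical Hankel function $h_l$ has no real zeros, and that $|h_l(x)|\sim(2l-1)!!/x^{l+1}$.

Let $\mathbf D$ be the diagonal matrix with entries $\lambda_l$, $l\le n$, each repeated $2l+1$ times. The terms with $l>n$ have total norm at most $M^{O(1)}e^{-\ell}$. Both $\|\mathbf Y\|$ and $\|\mathbf Y^{-1}\|$ are at most $M^{O(1)}$. Hence, for all $\eta\ge0$, $\mathbf C+\eta^2\mathbf I$ and $\mathbf Y(\mathbf D+\eta^2\mathbf I)\mathbf Y^H$ bound each other up to factors $M^{O(1)}$. This proves (S) with $F(\tau)=\tau^2$.

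The monopole has the expansion $\mathbf g=\sum_l\mathbf Y_l\mathbf c_l$. Since $j_l(x)\sim x^l/(2l+1)!!$, for large $l$

$$\|\mathbf c_l\|^2\asymp(2l+1)\,|j_l(\kappa|\mathbf r_0|)h_l(\kappa r_\Sigma)|^2\asymp l^{-1}e^{-\theta\ell l/n}.$$

Thus $\mathbf Y^{-1}\mathbf g=(\mathbf c_l+\mathbf e_l)_{l\le n}$ with $\|\mathbf e\|^2\le M^{O(1)}e^{-\theta\ell}$, and

$$Q_g(e^{-\tau\ell})\doteq\sum_{l\le n}\frac{\|\mathbf c_l+\mathbf e_l\|^2}{\lambda_l+e^{-\tau\ell}} .$$

The $\mathbf c_l$ alone give $e^{(1-\theta)\tau\ell+o(\ell)}$, the dominant degrees being near $\tau n$. The $\mathbf e_l$ alone give at most $e^{(\tau-\theta)\ell+o(\ell)}$, which is exponentially smaller for $\tau<1$. The triangle inequality proves (D). ∎

## Appendix F. Proof of Proposition 5

The residual $\mathcal R$ increases with $\eta^2$ and satisfies $\mathcal R\le\eta^2Q$. For $\eta_1^2=e^{\varepsilon\ell}\eta^2$, comparing the spectral sums term by term gives

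$$Q(\eta^2)-Q(\eta_1^2)\le\eta_1^2\,\mathcal R(\eta^2)/\eta^4 .$$

The limit in (A.1) is strictly increasing in τ. So $Q(\eta_1^2)\le Q(\eta^2)/2$ when $0<\varepsilon<\tau\le1$. Letting $\varepsilon\to0$ shows that

$$\mathcal R(e^{-\tau\ell})\doteq e^{-\ell\min\{\theta\tau,b\}},\qquad0<\tau\le1.$$

By monotonicity this also holds at the random point $\hat\tau\to\tau_*$. This gives the Bayesian residual.

At $\tau=1$ we have $M\ge M-\mathrm{df}\ge\eta^2/(s_M^2+\eta^2)\doteq1$. Hence $J_{\rm GCV}(e^{-\ell})\doteq e^{-\ell\min\{\theta,b\}}$. The bound on the GCV residual follows from $\mathcal R\le M^2J_{\rm GCV}$.

Finally, fix $0<\tau_1<\min\{1,b/\theta\}$. For all $\eta^2\ge e^{-\tau_1\ell}$,

$$J_{\rm GCV}\ge M^{-2}\mathcal R(e^{-\tau_1\ell})\doteq e^{-\theta\tau_1\ell},$$

which is exponentially larger than $J_{\rm GCV}(e^{-\ell})$. Every global minimizer therefore retains a fraction at least $F(\tau_1)-o(1)$. Letting $\tau_1$ increase to $\min\{1,b/\theta\}$ completes the proof. ∎
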